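# Exact equalizer rules for two normal populations, asymptotically optimal to all orders among invariant rules

Claude

*Autonomous unpublished manuscript*

**Abstract**

An observation is to be assigned to one of two $p$-variate normal populations with unknown means and an unknown common covariance matrix. The minimax criterion leads to a constraint $P_1-kP_2=u$ on the expected misclassification probabilities. We construct a randomized affine invariant rule which satisfies this constraint exactly, for all parameter values. Among all invariant rules that satisfy it, the rule minimizes $P_2$ up to an error smaller than every negative power of the total sample size $N$. This optimality holds when the sample sizes are comparable, $p/N$ is bounded away from 1, and the Mahalanobis distance lies in a compact subset of $(0,\infty)$. Wakaki and Aoshima obtained both properties with error $O(N^{-3})$, for fixed $p$ and within a class of weighted distance rules. We also show that for $2\le p\le N-2$, $u=0$ and every $k>0$ except one value, no invariant rule is exactly optimal at all distances.

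*Key words:* discriminant analysis, minimax criterion, equalizer rule, Z-rule, high dimension.
*AMS subject classifications:* 62H30, 62C20.

## 1 Introduction

Two populations $\Pi_i:N_p(\boldsymbol\mu_i,\Sigma)$ $(i=1,2)$ have unknown parameters. A training sample of size $N_i$ is drawn from $\Pi_i$, and a new observation $\boldsymbol x$ has to be assigned to one of the populations. Put $N=N_1+N_2$ and $n=N-2$, and assume $p\le n$. With the sample means $\overline{\boldsymbol x}_i$ and the pooled sample covariance matrix $S$, let
$$q_i=(\boldsymbol x-\overline{\boldsymbol x}_i)'S^{-1}(\boldsymbol x-\overline{\boldsymbol x}_i).$$
The W-rule of Wald [16] and Anderson [1] uses $q_1-q_2$. The Z-rule of Kudo [8] and John [7] uses
$$\frac{N_1}{N_1+1}q_1-\frac{N_2}{N_2+1}q_2 .$$
Das Gupta [3] proved a minimax property of the Z-rule for a specially scaled loss.

A rule $\phi$ is a measurable function of the data with values in $[0,1]$, the probability of choosing $\Pi_2$. Let $P_i(\phi)$ be the probability that an observation from $\Pi_i$ is misclassified, taken over $\boldsymbol x$ and the training samples together. Let $\mathcal D$ be the class of all rules for which $P_1$ and $P_2$ depend on the parameters only through
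$$\theta=\Delta^2=(\boldsymbol\mu_1-\boldsymbol\mu_2)'\Sigma^{-1}(\boldsymbol\mu_1-\boldsymbol\mu_2).$$
This class goes back to Rao [13]. It contains every affine invariant rule.

With misclassification costs $c_1,c_2$ and unknown prior probabilities, the minimax criterion is
$$risk(\phi)=\max\{c_1P_1(\phi),c_2P_2(\phi)\}.\tag{1.1}$$
Wakaki and Aoshima [15] treated it through the problem of minimizing $P_2(\phi)$ subject to
$$P_1(\phi)-kP_2(\phi)=u\quad\text{for all }\theta,\tag{1.2}$$
where $k\ge0$ and $-k<u<1$. The choice $k=c_2/c_1$, $u=0$ gives the equalizer rules for (1.1). They considered the rules that compare $(1+\alpha)q_1-(1-\alpha)q_2$ with a cut-off point, where $\alpha$ and the cut-off point are expansions in $1/n$ with coefficients depending on the sample Mahalanobis distance. For fixed $p$, their Theorem 4 gives the member of this class that satisfies (1.2) and minimizes $P_2$, both up to terms of order $n^{-3}$.

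For large dimension, Matsumoto [11] used an asymptotic expansion to optimize within a class containing the W-rule and the Z-rule. Yamada, Himeno and Sakurai [19] and Yamada [18] derived cut-off points for the W-rule that approximately control one error probability, following Anderson [2]. Huang [6] studies approximate control of one error probability without normality. Exact optimality results for invariant rules are surveyed by Das Gupta [4]. For $k>0$, condition (1.2) ties together the error probabilities under two different models. Outside the symmetric case $N_1=N_2$, $k=1$, $u=0$, we know of no earlier efficient rule that satisfies it exactly.

Our main result, Theorem 7, gives a randomized invariant rule $\phi^*$ that satisfies (1.2) exactly and has
$$P_2(\phi^*)\le\inf\{P_2(\psi):\psi\in\mathcal D\text{ satisfies (1.2)}\}+O(N^{-M})\quad\text{for every }M .$$
The infimum is taken separately at each $\theta$. The bound is uniform for $\theta$ in compact subsets of $(0,\infty)$ and, for any fixed $\varepsilon>0$, over all $(N_1,N_2,p)$ with
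$$\min(N_1,N_2)\ge\varepsilon N,\qquad 1\le p\le(1-\varepsilon)N.\tag{1.3}$$
Compared with Theorem 4 of [15], the constraint becomes exact, the competitors are all of $\mathcal D$, the optimality holds to every order, and the dimension may be proportional to $N$. The theorem also covers competitors that satisfy (1.2) only approximately, and it gives an admissibility property for (1.1) against unconstrained competitors in $\mathcal D$.

Theorem 8 shows that a rule which is exactly optimal for all $\theta$ does not exist when $p\ge2$, $u=0$ and $k>0$, apart from at most one value of $k$. For $N_1=N_2$ and $p\ge 2$, it exists if and only if $k=1$.

Successive correction of a cut-off point, as in [2,15], goes back to Welch's treatment of the Behrens–Fisher problem [17]. Exact solutions of that problem are studied by Linnik [10]. Our lower bound is a Lagrange multiplier argument of Neyman–Pearson type; see [9], and [5] for numerical bounds of this kind.

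Section 2 reduces the problem to two statistics. Section 3 constructs the rule, section 4 proves its optimality, and section 5 proves the nonexistence result. Two analytic lemmas are given in the appendices.

## 2 Class of classification rules

Let $A_0$ be the matrix of sums of squares and products of all $N+1$ observations about their mean. Let $A_i$ be the pooled within-group matrix when $\boldsymbol x$ is added to the $i$th sample. Define
$$T_i=|A_i|/|A_0|\quad(i=1,2),\qquad Y=N(T_2-T_1).$$
Since $|A_i|=|nS|\{1+N_iq_i/(n(N_i+1))\}$, the statistic $-Y$ is the Z statistic multiplied by a positive random factor. We use the constants
$$m_1=\frac{(N_1+1)N_2}{N+1},\quad m_2=\frac{N_1(N_2+1)}{N+1},\quad \rho^2=\frac{N_1N_2}{(N_1+1)(N_2+1)},\quad\sigma^2=1-\rho^2,\quad\nu=\frac{N-p}2,$$
with $\rho,\sigma>0$. Note that $|m_1-m_2|<1$, $\rho^2\ge1/4$, $\sigma^2\ge1/N$ and $\nu\ge1$. The supremum norm of a function is written $\|\cdot\|$.

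Write $E_\lambda$ for expectation when
$$T=\chi^2_{2\nu}/\{\chi^2_{2\nu}+\chi^2_p(\lambda)\},$$
the two chi-square variables being independent. If $\boldsymbol x$ comes from $\Pi_i$, the distribution theory of Hotelling's statistic shows that $T_i$ has this law with $\lambda=m_i\theta$. It is the mixture of the beta laws with parameters $(\nu,p/2+j)$, where $j$ is Poisson with mean $\lambda/2$. Its density with respect to the law at $\lambda=0$ is
$$f(t;\lambda)=e^{-\lambda/2}\,{}_1F_1\big(N/2;\,p/2;\,\lambda(1-t)/2\big).$$

We need three facts about this law. A beta integral for each $j$, followed by the Poisson average, gives
$$E_\lambda(1-s/T)_+^{\nu-1}=(1-s)^{N/2-1}e^{-\lambda s/2}\qquad(0<s<1),\tag{2.1}$$
where $x_+^0=1\{x>0\}$. Integrating against $s^{r-1}$ gives
$$E_\lambda T^r=\frac1{\mathrm B(r,\nu)}\int_0^1s^{r-1}(1-s)^{N/2-1}e^{-\lambda s/2}ds\qquad(r>0).\tag{2.2}$$
Finally, $|(N+\lambda)T-2\nu|\le|\chi^2_{2\nu}+\chi_p^2(\lambda)-N-\lambda|+|\chi^2_{2\nu}-2\nu|$. Hence, for every fixed $L$,
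$$E_\lambda\Big|T-\frac{2\nu}{N+\lambda}\Big|^L=O(N^{-L/2})\quad\text{when }\lambda=O(N).\tag{2.3}$$

We also write $E_0$ and $\Pr_0$ for the law of all the data when $\boldsymbol\mu_1=\boldsymbol\mu_2=\boldsymbol 0$ and $\Sigma=I$. The *margins* of a rule $\phi$ are
$$a(t)=E_0[\phi\mid T_1=t],\qquad b(t)=E_0[1-\phi\mid T_2=t].$$
The next two lemmas are classical in substance; compare Sitgreaves [14] and Das Gupta [4].

**Lemma 1.** *For $\phi\in\mathcal D$,*
$$P_1(\phi)=E_{m_1\theta}\,a(T)=E_0[\phi f(T_1;m_1\theta)],\qquad P_2(\phi)=E_{m_2\theta}\,b(T)=E_0[(1-\phi)f(T_2;m_2\theta)].$$

*Proof.* If $\boldsymbol x$ comes from $\Pi_i$, the data follow a two-sample normal model, in which the two group means and $A_i$ are complete and sufficient. The conditional expectation of $\phi$ given these statistics has an invariant mean. By completeness it is almost invariant under the affine group, and so it equals an invariant function almost everywhere [9, section 6.5]. It is therefore a function of the maximal invariant $T_i$. Since $\Pr_0$ belongs to the model, this function is $E_0[\phi\mid T_i]$. □

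Let $\varpi(\boldsymbol v)=v_1^2+\cdots+v_{2\nu}^2$ for $\boldsymbol v\in\mathbb R^N$. Consider the random walk on the unit sphere of $\mathbb R^N$ in which $\boldsymbol v_0$ is uniform and $\boldsymbol v_{l+1}$ is $\rho\boldsymbol v_l$ plus $\sigma$ times a uniform unit vector orthogonal to $\boldsymbol v_l$.

**Lemma 2.** *Under $\Pr_0$, the pair $(T_1,T_2)$ is distributed as $(\varpi(\boldsymbol v_0),\varpi(\boldsymbol v_1))$. It is exchangeable, and $|T_1-T_2|\le3\sigma$. Given $T_1=t$, the variable $T_2$ is distributed as*
$$\big(\rho\sqrt t+\sigma\sqrt{1-t}\,\xi_1\big)^2+\sigma^2(\xi_2^2+\cdots+\xi_{2\nu}^2),\tag{2.4}$$
*where $\boldsymbol\xi$ is uniform on the unit sphere of $\mathbb R^{N-1}$.*

*Proof.* A set of $N$ orthonormal contrasts of the observations forms an $N\times p$ standard normal matrix $X$. We have $A_0=X'X$ and $A_i=X'(I-\boldsymbol e_i\boldsymbol e_i')X$, where the unit vector $\boldsymbol e_i$ represents the between-group contrast under the $i$th labelling. The centered indicators of the first group under the two labellings have squared lengths $m_1,m_2$ and inner product $N_1N_2/(N+1)$. Thus $\boldsymbol e_1'\boldsymbol e_2=\rho$.

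Now $T_i=\boldsymbol e_i'\{I-X(X'X)^{-1}X'\}\boldsymbol e_i$, and the matrix in braces is a uniformly distributed projection of rank $2\nu$. We may instead fix the projection and rotate $(\boldsymbol e_1,\boldsymbol e_2)$ uniformly. This gives the representation and the exchangeability. Also $|T_1-T_2|\le2|\boldsymbol e_1-\boldsymbol e_2|\le3\sigma$. To obtain (2.4), use a rotation preserving $\varpi$ to take $\boldsymbol v_0=(\sqrt t,0,\dots,0,\sqrt{1-t})'$. □

Let $Q$ be the transition operator of the walk. It maps functions of $\varpi$ to functions of $\varpi$, and on these we write $Qh(t)=E_0[h(T_2)\mid T_1=t]$. The following lemma will turn an approximate solution of (1.2) into an exact one.

**Lemma 3.** *Let $N\ge4$, and let $h_1,h_2$ be bounded functions with $E_0h_1(T_1)=E_0h_2(T_2)$. There is a function $z=z(T_1,T_2)$ such that*
$$E_0[z\mid T_i]=h_i(T_i)\quad(i=1,2),\qquad\|z\|\le CN^3\max_i\|h_i\|,$$
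*where $C$ is an absolute constant.*

*Proof.* We first bound the eigenvalues of $Q$ by a standard coupling argument (see [12]). Let $\boldsymbol v,\tilde{\boldsymbol v}$ be unit vectors, and let $O$ be the rotation in a plane containing them with $O\boldsymbol v=\tilde{\boldsymbol v}$. If $\boldsymbol v_1$ is a step from $\boldsymbol v$, then $O\boldsymbol v_1$ is a step from $\tilde{\boldsymbol v}$, and
$$E|\boldsymbol v_1-O\boldsymbol v_1|^2=\Big(\rho^2+\frac{\sigma^2}{N-1}\Big)|\boldsymbol v-\tilde{\boldsymbol v}|^2\le e^{-1/(2N)}|\boldsymbol v-\tilde{\boldsymbol v}|^2 .$$
So $Q$ multiplies Lipschitz constants by at most $e^{-1/(4N)}$. The spherical harmonics form an orthogonal basis of Lipschitz eigenfunctions of $Q$. Hence the $L^2$ norm of $Q$ on functions of mean zero is at most $e^{-1/(4N)}$.

The law of $\boldsymbol v_2$ given $\boldsymbol v_0$ is invariant under rotations fixing $\boldsymbol v_0$, and $x=\boldsymbol v_0'\boldsymbol v_2$ is distributed as $\rho^2+\sigma^2\xi_1$. The density of $\xi_1$ is proportional to $(1-\xi_1^2)^{(N-4)/2}$. Under the uniform law of $\boldsymbol v_2$, the density of $x$ is proportional to $(1-x^2)^{(N-3)/2}$, with a larger normalizing constant. Since $1-x=\sigma^2(1-\xi_1)$ and $1+x\ge2\rho^2\ge1/2$, the two-step density with respect to the uniform law is at most
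$$(2/\sigma)^N(1-\xi_1)^{-1/2}.$$
Its squared $L^2$ norm is its mean under the two-step law, and so is at most $N^{CN}$. By the Cauchy–Schwarz inequality, a function $h$ of mean zero satisfies
$$\|Q^{l+2}h\|\le\min\{1,N^{CN}e^{-l/(4N)}\}\|h\|.$$
Consequently $\sum_{l\ge0}\|Q^lh\|\le CN^3\|h\|$.

Put $z_1=\sum_{l\ge0}Q^{2l}(h_1-Qh_2)$ and $z_2=h_2-Qz_1$. Then $z_1+Qz_2=h_1$ and $Qz_1+z_2=h_2$, so $z=z_1(T_1)+z_2(T_2)$ has the required properties. □

## 3 Derivation of the rule

In this section, in Lemma 6 and in the appendices, we fix $k,u,\varepsilon$, an integer $L\ge4$ and a compact interval $I\subset(0,\infty)$. We assume (1.3) and take $N$ sufficiently large. Positive constants $c,C$ may depend on the fixed quantities, but not on $(N_1,N_2,p)$.

For functions depending on $(N_1,N_2,p)$, the notation $h=O_*(N^{-j})$ means that $h$ is smooth and that $h$ and each of its partial derivatives are uniformly $O(N^{-j})$. The constant may depend on the order of the derivative.

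Under (1.3), $m_i/N$, $\nu/N$ and $N\sigma^2$ lie between positive constants. The points
$$t_\theta=2\nu/(N+m_1\theta)\qquad(\theta\in I)$$
stay in a compact subset of $(0,1)$. Fix a compact interval $K\subset(0,1)$ that contains this subset in its interior.

### 3.1 Matching the two noncentrality parameters

By Lemma 1, (1.2) is a condition on the margins. If $N_1=N_2$, it holds when $a=u+kb$. Otherwise $a$ and $b$ are integrated with different noncentrality parameters, and we need the following lemma.

**Lemma 4.** *Let $N_1\le N_2$ and $\kappa=m_2/m_1$. There is an operator*
$$\mathcal Sb(t)=b(t/\kappa)+\frac1N\sum_{l=1}^{L'}\alpha_l(t)\,b^{(l)}(t/\kappa)\qquad(0\le t\le1),$$
*with $\alpha_l=O_*(1)$ and $L'$ depending only on $L$, which has the following property. For every $b=O_*(1)$ on $[0,2]$ there are functions $\hat b=b+O(N^{-L})$ and $\tilde b=\mathcal Sb+O(N^{-L})$, uniformly on $[0,1]$, such that*
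$$E_{m_1\theta}\,\tilde b(T)=E_{m_2\theta}\,\hat b(T)\quad\text{for all }\theta\ge0 .$$

*Proof.* We have $0\le1-\kappa=O(1/N)$. Put
$$V(s)=\Big\{\frac{(1-s/\kappa)_+}{1-s}\Big\}^{N/2-1}\in[0,1]\qquad(0\le s<1).$$
Let $U_j$ have the beta law with parameters $(j,\nu)$, and let $U_0=0$. Define a linear map $\mathcal T$ on polynomials by $\mathcal Tt^j=(t/\kappa)^jE\,V(tU_j)$. Then $\mathcal T1=1$, and for $j\ge1$,
$$\mathcal Tt^j=\frac{\kappa^{-j}}{\mathrm B(j,\nu)}\int_0^1(1-s/t)_+^{\nu-1}V(s)s^{j-1}ds .$$
By (2.1), the substitution $s\mapsto\kappa s$ and (2.2), the $E_\lambda$ expectation of this function is $E_{\kappa\lambda}T^j$.

Let $d=\lfloor N^{1/4}\rfloor$. Let $\hat b$ be the Chebyshev series of $b$ on $[0,2]$ truncated at degree $d$, and put $\tilde b=\mathcal T\hat b$. The required identity then holds. The Chebyshev coefficients of $b$ decay faster than any power, so $\hat b-b=O_*(N^{-L})$. The monomial coefficients of $\hat b$ have absolute sum at most $C^d$.

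It remains to expand $\tilde b$. The formula for $V$ near zero defines a holomorphic function on $|s|\le1/2$, bounded uniformly in $N$. Its Taylor coefficients satisfy $V_0=1$ and $|V_l|\le C2^l$. Treating $s\le1/4$ and $s>1/4$ separately, we get
$$\Big|V(s)-\sum_{l<d}V_ls^l\Big|\le C(4s)^d\qquad(0\le s<1).$$
Moreover $EU_j^l=\prod_{i=0}^{l-1}(j+i)/(j+\nu+i)$, so $EU_j^d\le(2d/\nu)^d$ for $j\le d$. With $\Theta=t\,\partial/\partial t$, it follows that
$$\tilde b(t)=\sum_{l<d}V_lt^l\Big[\prod_{i=0}^{l-1}(\Theta+i)(\Theta+\nu+i)^{-1}\hat b\Big](t/\kappa)+O\big((Cd/\nu)^d\big).$$

On polynomials of degree at most $d$, with the supremum norm on $[0,2]$, Markov's inequality gives $\|\Theta\|\le2d^2\le2\sqrt N$. Each factor in the product therefore has norm $O(N^{-1/2})$, and the terms with $l\ge2L$ contribute $O(N^{-L})$. In the other terms, replace each inverse by the first $2L$ terms of its Neumann series in $\Theta/(\nu+i)$. The error is again $O(N^{-L})$.

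For $1\le l<2L$ the product has become a polynomial in $\Theta$ of bounded degree, with no constant term and with coefficients $O(1/N)$. This defines $\mathcal S$, and $\tilde b=\mathcal S\hat b+O(N^{-L})=\mathcal Sb+O(N^{-L})$. □

Note that $\mathcal S$ fixes constants, and that $\mathcal Sb=b+O_*(1/N)$ whenever $b=O_*(1)$.

### 3.2 The cut-off point

**Lemma 5.** *Suppose that $k=0$ or $N_1\le N_2$. There are rules $\phi$ and $\hat\phi$, both functions of $(T_1,T_2)$, such that*

1. *$\phi=1\{Y<\beta(T_1)\}$ whenever $T_1\in K$, where $\beta=O_*(1)$;*
2. *$\hat\phi$ satisfies (1.2) exactly;*
3. *$\|\hat\phi-\phi\|=O(N^{3-L})$.*

*Proof.* The constant rule $w=(u+k)/(1+k)\in(0,1)$ satisfies (1.2). Fix a smooth function $\chi$ with compact support in $(0,1)$, such that $0\le\chi\le1$ and $\chi=1$ on $K$. Let
$$F(t,y)=\Pr\nolimits_0(Y<y\mid T_1=t).$$
By Lemma 9 in appendix A, the equation
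$$F(t,\beta_0(t))-kF(t,-\beta_0(t))=u\tag{3.1}$$
has a solution $\beta_0=O_*(1)$ on compact subsets of $(0,1)$. Indeed, the left side increases in $\beta_0$ from $-k$ to $1$, uniformly in $t$, and its derivative is bounded below on bounded sets. Multiply $\beta_0$ by a fixed smooth function that equals 1 near the support of $\chi$ and vanishes near 0 and 1.

For $\gamma=O_*(1/N)$ vanishing outside a fixed compact subset of $(0,1)$, put $\beta=\beta_0+\gamma$ and
$$\phi_\gamma=\chi(T_1)\,1\{Y<\beta(T_1)\}+\{1-\chi(T_1)\}\{w+\gamma(T_1)\}.$$
This is a rule with property 1. The map $g(t)=t+\beta(t)/N$ is an increasing diffeomorphism of $[0,1]$, and $g^{-1}(t)=t+O_*(1/N)$. By exchangeability, the margins of $\phi_\gamma$ are
$$\begin{aligned}a_\gamma(t)&=\chi(t)F(t,\beta(t))+\{1-\chi(t)\}\{w+\gamma(t)\},\\ b_\gamma(t)&=F_\chi\big(t,-\beta(g^{-1}(t))\big)+Q[(1-\chi)(1-w-\gamma)](t),\end{aligned}$$
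where $F_\chi(t,y)=E_0[\chi(T_2)1\{Y<y\}\mid T_1=t]$. If $k=0$, then $a_0=u$, and we take $\phi=\hat\phi=\phi_0$. From now on let $k>0$.

Since $|T_1-T_2|\le3\sigma$, the margins equal $w$ and $1-w$ at distance more than $3\sigma$ from the supports of $\chi$ and $\gamma$. Extend $b_\gamma$ to $[0,2]$ by the value $1-w$, and set
$$\mathcal R(\gamma)=a_\gamma-u-k\,\mathcal Sb_\gamma .$$
This function vanishes outside an $O(N^{-1/2})$ neighborhood of those supports. Lemma 9 and (3.1) give $\mathcal R(0)=O_*(1/N)$.

Let $h=O_*(1)$ vanish outside a fixed compact subset of $(0,1)$. The derivative of $\beta\circ g^{-1}$ with respect to $\gamma$ in the direction $h$ is $(h/g')\circ g^{-1}=h+O_*(1/N)$. Hence Lemma 9 gives
$$\frac{d}{ds}\mathcal R(\gamma+sh)\Big|_{s=0}=\Gamma h+O_*(1/N),\tag{3.2}$$
where
$$\Gamma=\chi\{F_y(t,\beta_0)+kF_y(t,-\beta_0)\}+(1+k)(1-\chi).$$
We have $\Gamma=O_*(1)$ and $\Gamma\ge c$. Define
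$$\gamma_0=0,\qquad\gamma_{j+1}=\gamma_j-\mathcal R(\gamma_j)/\Gamma\qquad(0\le j<L).$$
The supports grow by $O(N^{-1/2})$ at each step, so they stay in a fixed compact subset of $(0,1)$. Integrating (3.2) along the segment from $\gamma_j$ to $\gamma_{j+1}$ shows by induction that $\mathcal R(\gamma_j)=O_*(N^{-j-1})$. Let $\phi=\phi_{\gamma_L}$, and let $a,b$ be its margins.

Apply Lemma 4 to $b$ and put $\hat a=u+k\tilde b$. Then $\hat a-a$ and $\hat b-b$ are uniformly $O(N^{-L})$, and
$$E_{m_1\theta}\,\hat a(T)-kE_{m_2\theta}\,\hat b(T)=u\quad\text{for all }\theta.\tag{3.3}$$
We have $E_0a+E_0b=1$. By adding the same constant of order $N^{-L}$ to $\hat b$ and $\tilde b$, we can arrange that $E_0\hat a+E_0\hat b=1$, without affecting (3.3).

Lemma 3, with $h_1=\hat a-a$ and $h_2=b-\hat b$, gives $z=O(N^{3-L})$ such that $\phi+z$ has margins $\hat a,\hat b$. Put
$$\hat\phi=(1-\eta)(\phi+z)+\eta w,\qquad\eta=\|z\|/\min(w,1-w).$$
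Then $0\le\hat\phi\le1$ and property 3 holds. Property 2 follows from (3.3) and Lemma 1, because the constant $w$ also satisfies (1.2). □

## 4 The optimal rule

The comparison with an arbitrary competitor uses finitely many signed multipliers, placed at values of $\theta$ that are $1/N$ apart.

**Lemma 6.** *Let $\phi\in\mathcal D$ have property 1 of Lemma 5, and let $k'\in\{0,k\}$. There are functions $\tau_j=O_*(1)$ on $I$ $(0\le j<L)$, with $\sum_j\tau_j\ge c$, such that for every $\psi\in\mathcal D$ and $\theta\in I$,*
$$D_2(\theta)+\sum_{j=0}^{L-1}\tau_j(\theta)\,(D_1-k'D_2)(\theta+j/N)\ge-CN^{-L/2},\tag{4.1}$$
*where $D_i=P_i(\psi)-P_i(\phi)$.*

*Proof.* Put $g(t)=t+\beta(t)/N$ and $f_{ij}(t)=f(t;m_i(\theta+j/N))$. With the function $\ell(t,x)=N^{-1}\log f(t;Nx)$ of appendix B, define
$$\zeta(t)=\exp\Big\{\frac{m_1}N\,\ell_x\Big(t,\frac{m_1\theta}N\Big)\Big\},\qquad\omega(t)=\frac{f_{20}(g(t))}{f_{10}(t)} .$$
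Lemma 10 and Taylor's formula give, jointly in $(t,\theta)\in K\times I$,
$$\log\omega=O_*(1),\quad\log\zeta=O_*(1),\quad\zeta'\le-c,\quad f_{ij}/f_{i0}=\zeta^j+O_*(1/N).$$
They also give $\zeta(t_\theta)=1+O(1/N)$. Therefore
$$v_j(t):=\frac{f_{1j}(t)+k'f_{2j}(g(t))}{f_{10}(t)}=(1+k'\omega)\zeta^j+O_*(1/N).$$
The Wronskian of $v_0,\dots,v_{L-1}$ equals
$$(1+k'\omega)^L(\zeta')^{L(L-1)/2}\prod_{j<L}j!+O(1/N),$$
which is bounded away from zero. So there are unique numbers $\tau_j(\theta)$ such that $\sum_j\tau_jv_j-\omega$ and its first $L-1$ derivatives in $t$ vanish at $t_\theta$. By Cramer's rule, $\tau_j=O_*(1)$. Evaluation at $t_\theta$ gives
$$\sum_j\tau_j=\frac{\omega(t_\theta)}{1+k'\omega(t_\theta)}+O(1/N)\ge c.\tag{4.2}$$

Set $h_1=\sum_j\tau_jf_{1j}$ and $h_2=f_{20}-k'\sum_j\tau_jf_{2j}$. By Lemma 1, the left side of (4.1) is
$$E_0[(\psi-\phi)\{h_1(T_1)-h_2(T_2)\}].\tag{4.3}$$
The choice of the $\tau_j$ gives
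$$|h_1(t)-h_2(g(t))|\le C|t-t_\theta|^Lf_{10}(t)\qquad(t\in K).\tag{4.4}$$

The ratio $r=h_2/f_{20}$ is $O_*(1)$. By (4.2), $r(t_\theta)=1/\{1+k'\omega(t_\theta)\}+O(1/N)$. Thus $r\ge c$ on an interval $[t_\theta-2\delta,t_\theta+2\delta]\subset K$ with $\delta>0$ fixed. On this interval, Lemma 10 gives
$$h_2'=f_{20}\{N\ell_t(t,m_2\theta/N)\,r+r'\}<0 .$$

Let $\mathcal E$ be the event that both $T_1$ and $T_2$ are within $\delta$ of $t_\theta$. On $\mathcal E$ we have $\phi=1\{T_2<g(T_1)\}$. Since $0\le\psi\le1$ and $h_2$ is decreasing,
$$(\psi-\phi)\{h_2(g(T_1))-h_2(T_2)\}\ge0\quad\text{on }\mathcal E .$$
By (4.4) and (2.3), the contribution of $\mathcal E$ to (4.3) is therefore at least
$$-CE_{m_1\theta}|T-t_\theta|^L\ge-CN^{-L/2}.$$

Outside $\mathcal E$, both $|T_i-t_\theta|$ exceed $\delta/2$, because $|T_1-T_2|\le3\sigma$. Also $2\nu/\{N+m_i(\theta+j/N)\}=t_\theta+O(1/N)$. So (2.3) gives $E_0[f_{ij}(T_i)1_{\mathcal E^c}]=O(N^{-L/2})$ for all $i,j$. This bounds the rest of (4.3). □

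**Theorem 7.** *Let $k\ge0$ and $-k<u<1$. To each $(N_1,N_2,p)$ with $p\le n$ one can attach a randomized invariant rule $\phi^*$ such that*
$$P_1(\phi^*)-kP_2(\phi^*)=u\quad\text{for all }\boldsymbol\mu_1,\boldsymbol\mu_2,\Sigma,$$
*and such that the following holds. Let $\varepsilon>0$, let $M$ be a positive integer, and let $J\subset J'\subset(0,\infty)$ be intervals with $J$ compact and $J'$ open. There is a constant $C$, depending only on $k,u,\varepsilon,M,J,J'$, such that under (1.3), for every $\psi\in\mathcal D$ and at every $\theta\in J$,*
$$P_2(\phi^*)\le P_2(\psi)+C\sup_{J'}|P_1(\psi)-kP_2(\psi)-u|+CN^{-M},\tag{4.5}$$
$$\max_i\{P_i(\phi^*)-P_i(\psi)\}\le C\sup_{J'}\max_i\{P_i(\psi)-P_i(\phi^*)\}_++CN^{-M}.\tag{4.6}$$

*Proof.* Bounded values of $N$ are absorbed in $C$. We may shrink $J'$ so that it lies in a compact interval $I\subset(0,\infty)$. If $k>0$, interchanging the populations replaces $(k,u)$ by $(1/k,-u/k)$. It leaves (4.6) unchanged and turns (4.5) into the same inequality for $P_1$, which is equivalent to (4.5) up to the constant. So we may assume that $k=0$ or $N_1\le N_2$.

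We first allow the rule to depend on $\varepsilon$, $M$ and $I$. Take $\phi$ and $\hat\phi$ from Lemma 5 with $L=2M+4$. By property 3, (4.1) remains true for $D_i=P_i(\psi)-P_i(\hat\phi)$, with right side $-CN^{-M}$. For $k'=k$ we have
$$D_1-kD_2=P_1(\psi)-kP_2(\psi)-u .$$
This proves (4.5) for $\hat\phi$. It also shows that $P_2(\hat\phi)\le P_2(\psi)+CN^{-M}$ on all of $I$ when $\psi$ satisfies (1.2).

For (4.6), take $k'=0$. Apply (4.1) at $\theta_l=\theta+l/N$ for the integers $|l|\le\sqrt N$, multiply by $e^{-\delta|l|}$, and add. For $|l|\le\sqrt N-L$, the coefficient of $D_1(\theta_l)$ is
$$\sum_je^{-\delta|l-j|}\tau_j(\theta_{l-j})=e^{-\delta|l|}\Big\{\sum_j\tau_j(\theta_l)+O(\delta+1/N)\Big\}.$$
For a small fixed $\delta>0$, this lies between $ce^{-\delta|l|}$ and $Ce^{-\delta|l|}$. The remaining terms in $D_1$ total $O(e^{-\delta\sqrt N})$. Thus a combination of the numbers $D_i(\theta_l)$ with positive weights is at least $-CN^{-M}$. The weights have bounded sum, and those of $D_1(\theta)$ and $D_2(\theta)$ are bounded below. Solving for either of these two terms gives (4.6) for $\hat\phi$.

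Finally we remove the dependence on $\varepsilon$, $M$ and $I$. For an integer $l\ge2$, let $\phi^{(l)}$ be the rule $\hat\phi$ for $\varepsilon=1/l$, $M=l$ and $I=[1/l,l]$. Choose strictly increasing integers $n_l$ with the following property. If $N\ge n_l$ and (1.3) holds with $\varepsilon=1/l$, then $\phi^{(l)}$ is defined and
$$P_2(\phi^{(l)})\le P_2(\psi)+N^{1-l}\quad\text{on }[1/l,l]\tag{4.7}$$
for every $\psi\in\mathcal D$ satisfying (1.2).

Given $(N_1,N_2,p)$, let $l$ be the largest index with $n_l\le N$. Put $\phi^*=\phi^{(l)}$ if this index exists and (1.3) holds with $\varepsilon=1/l$. Otherwise put $\phi^*=w$. In every case (1.2) holds.

Given $\varepsilon,M,J,J'$, fix an integer $l_0\ge\max(M+1,1/\varepsilon)$ with $J'\subset[1/l_0,l_0]$. For large $N$, apply (4.7) to each of $\phi^*$ and $\phi^{(l_0)}$, with the other as competitor. Their values of $P_2$ differ by at most $N^{-M}$ on $J'$, and by (1.2) their values of $P_1$ differ by at most $kN^{-M}$. Hence (4.5) and (4.6) pass from $\phi^{(l_0)}$ to $\phi^*$. □

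**Remark 1.** Take $k=c_2/c_1$ and $u=0$, so that $c_1P_1(\phi^*)=c_2P_2(\phi^*)=risk(\phi^*)$. Suppose that $\psi\in\mathcal D$, not necessarily an equalizer, has $risk(\psi)\le risk(\phi^*)$ on $J'$. Then the supremum in (4.6) is zero, and so $risk(\psi)\ge risk(\phi^*)-O(N^{-M})$ on $J$ for every $M$. In this sense $\phi^*$ is admissible to all orders in $\mathcal D$ for the criterion (1.1) itself.

**Remark 2.** For $p\ge2$ the randomization can be removed. The $2\times2$ matrix with entries $\boldsymbol e_i'\{I-X(X'X)^{-1}X'\}\boldsymbol e_j$ is invariant, and under $\Pr_0$ it is a nonsingular linear image of a matrix beta variable with a density. Evaluate the conditional distribution function of its off-diagonal entry, given $(T_1,T_2)$, at the observed value. This gives an invariant variable $U$ which, under $\Pr_0$, is uniform and independent of $(T_1,T_2)$. By Lemma 1, $1\{U<\phi^*\}$ has the same error probabilities as $\phi^*$.

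**Remark 3.** The constants in Theorem 7 are not explicit, so the optimality statement gives no numerical guarantee for small samples. No claim is made about competitors outside $\mathcal D$.

## 5 Nonexistence of an exactly optimal rule

In this section $(N_1,N_2,p)$ is fixed. If $N_1=N_2$, Lemma 1 and the monotonicity of $f$ in $t$ show that the Z-rule $1\{T_2<T_1\}$ minimizes $P_1+P_2$ in $\mathcal D$ at every $\theta$. It also has $P_1=P_2$, so it is exactly optimal for $k=1$, $u=0$. This is the classical symmetric case (see [4]).

**Theorem 8.** *Let $2\le p\le n$, $k>0$ and $k\ne(m_1/m_2)^\nu$. Among the rules in $\mathcal D$ with $P_1=kP_2$ for all $\theta$, none minimizes $P_2$ simultaneously for all $\theta>0$.*

*Proof.* Put $X_i=m_iT_i/2$, and regard margins as functions of $X_i$. Define $\alpha>0$ by $\alpha^{2\nu}=k(m_2/m_1)^\nu$, so that $\alpha\ne1$.

Since $2\nu\le N-2$, the vector $(\xi_1,\dots,\xi_{2\nu})$ in (2.4) has a density that is positive and continuous at the origin. The event that (2.4) is less than $y$ is an ellipsoid of volume proportional to $y^\nu/\sqrt{1-t}$, which shrinks to the origin as $t,y\to0$. Hence there is $K_0>0$ such that, as $x,y\to0$,
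$$\Pr\nolimits_0(X_2<\alpha y\mid X_1=x)\sim kK_0y^\nu,\qquad\Pr\nolimits_0(X_1<y/\alpha\mid X_2=x)\sim K_0y^\nu.\tag{5.1}$$
Let $v=K_0\Gamma(2\nu)/\Gamma(\nu)$. We shall show that every $\phi\in\mathcal D$ with $P_1=kP_2$ satisfies
$$\limsup_{\theta\to\infty}\theta^\nu P_2(\phi)\ge v,\tag{5.2}$$
and that there are four such rules $\psi_\zeta$, all invariant, with
$$\limsup_{\theta\to\infty}\ \min_\zeta\theta^\nu P_2(\psi_\zeta)<v.\tag{5.3}$$
These two statements imply the theorem.

*Proof of (5.2).* Let $\phi_0=1\{X_2<\alpha X_1\}$. By (2.2), $E_\lambda(\lambda T/2)^r\to\Gamma(\nu+r)/\Gamma(\nu)$ as $\lambda\to\infty$. Using this with $r=\nu$ and $r=\nu+1$, together with (5.1), we get
$$\theta^\nu P_1(\phi_0)\to kv,\qquad\theta^\nu P_2(\phi_0)\to v .$$

For $\nu/2\le s<\nu$ define the decreasing functions
$$G_i(x)=\int_1^\infty\theta^{s-1}f(2x/m_i;m_i\theta)\,d\theta .$$
The formula ${}_1F_1(a;b;z)\sim\Gamma(b)e^zz^{a-b}/\Gamma(a)$ as $z\to\infty$ shows that
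$$G_i(x)\sim C_0\Gamma(\nu+s)\,m_i^\nu x^{-\nu-s}\qquad(x\to0),$$
uniformly in $s$, with $C_0$ independent of $i$. Thus, near the origin,
$$\frac{kG_2(x_2)}{G_1(x_1)}\sim\alpha^{\nu-s}\Big(\frac{\alpha x_1}{x_2}\Big)^{\nu+s}.$$
It follows that, for any $\delta>0$ and all $s$ close enough to $\nu$,
$$\phi_0G_1(X_1)+k(1-\phi_0)G_2(X_2)\le(1+\delta)\min\{G_1(X_1),kG_2(X_2)\}+C_\delta .$$
The constant $C_\delta$ covers the complement of a small square at the origin. There the left side is bounded uniformly in $s$, because the function $G_i$ selected by $\phi_0$ has its argument bounded away from zero.

Bound the minimum by $\phi G_1+k(1-\phi)G_2$ and take $E_0$. By Lemma 1,
$$\int_1^\infty\theta^{s-1}\{P_1(\phi_0)+kP_2(\phi_0)\}d\theta\le2k(1+\delta)\int_1^\infty\theta^{s-1}P_2(\phi)\,d\theta+C_\delta .$$
Multiply by $\nu-s$, let $s\uparrow\nu$, and then let $\delta\downarrow0$. This proves (5.2).

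*Proof of (5.3).* Let $\omega=\pi/\log\alpha$ and $\zeta\in\{\pm1,\pm\mathrm i\}$. The function $e(x)=\operatorname{Re}(\zeta x^{\mathrm i\omega})$ satisfies $e(x/\alpha)=-e(x)$. For small $\delta>0$, the function $g(x)=\alpha x\{1+\delta e(x)\}$ is therefore increasing, with
$$g^{-1}(x)=(x/\alpha)\{1+\delta e(x)+O(\delta^2)\}.$$
By (5.1), there is a constant $C_1$ independent of $\delta$ such that the margins of $1\{X_2<g(X_1)\}$ are at most $k\bar b(x)$ and $\bar b(x)$ for all sufficiently small $x$, where
$$\bar b(x)=K_0x^\nu\{1+\nu\delta e(x)+C_1\delta^2\}.$$
We can write $\bar b(x)=\int_0^x(1-s/x)^{\nu-1}h(s)\,ds$ with
$$h(s)=K_0s^{\nu-1}\Big\{\frac{1+C_1\delta^2}{\mathrm B(\nu,\nu)}+\nu\delta\operatorname{Re}\frac{\zeta s^{\mathrm i\omega}}{\mathrm B(\nu+\mathrm i\omega,\nu)}\Big\}.$$
The gamma function has no zeros, so we may fix $\delta$ so small that $h>0$ and
$$C_1\delta\,\Gamma(2\nu)<\nu|\Gamma(2\nu+\mathrm i\omega)|/\sqrt2.\tag{5.4}$$

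For small $\eta>0$, let $\Lambda$ be the measure with density $h$ on $(0,\eta)$, plus an atom at $\eta^2$ that makes the total mass $1/(1+k)$. Put
$$b_i(x)=\int(1-s/x)_+^{\nu-1}(1-2s/m_i)^{1-N/2}\Lambda(ds).$$
By (2.1), an invariant rule $\psi_\zeta$ with margins $kb_1$ and $b_2$ has $P_1=kP_2$ and $P_2=\int e^{-\theta s}\Lambda(ds)$. As $\theta\to\infty$, it therefore satisfies
$$\theta^\nu P_2(\psi_\zeta)=v+\frac{K_0\delta}{\Gamma(\nu)}\Big[C_1\delta\,\Gamma(2\nu)+\nu\operatorname{Re}\{\zeta\theta^{-\mathrm i\omega}\Gamma(2\nu+\mathrm i\omega)\}\Big]+o(1).$$
For each $\theta$, one of the four real parts is at most $-|\Gamma(2\nu+\mathrm i\omega)|/\sqrt2$. So (5.3) follows from (5.4), once we show that a rule with these margins exists for small $\eta$.

We have
$$\bar b\le b_i\le\frac1{1+k}+O(\eta)\quad\text{for }x\le\eta,\qquad b_i=\frac1{1+k}+O(\eta)\quad\text{for }x>\eta .$$
Let $r(\eta)$ be the supremum of $\Pr_0(X_j\le\eta\mid X_i=x)$ over $x$ and $i\ne j$. Since (2.4) is at least $\sigma^2\xi_2^2$, we have $r(\eta)\to0$ as $\eta\to0$. Define a preliminary rule on four regions.

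- On $\{X_1,X_2\le\eta\}$, take $1\{X_2<g(X_1)\}$.
- On $\{X_1\le\eta<X_2\}$, take the function of $X_1$ that makes the first margin equal to $kb_1$ on $(0,\eta]$.
- On $\{X_2\le\eta<X_1\}$, take the function of $X_2$ that makes the second margin equal to $b_2$ on $(0,\eta]$.
- On $\Omega=\{X_1,X_2>\eta\}$, take $k/(1+k)$.

The bounds on $b_i$ show that these values lie in $[0,1]$ for small $\eta$. Let $a,b$ be the margins of this rule. The errors $h_1=kb_1-a$ and $h_2=b-b_2$ vanish on $(0,\eta]$, have equal means under $\Pr_0$, and tend to zero uniformly as $\eta\to0$.

Take $z$ from Lemma 3 for these errors and add $z1_\Omega$ to the rule. The new errors again vanish on $(0,\eta]$ and have equal means. Their maximum norm is at most $CN^3r(\eta)\le1/2$ times the previous one. Repeating the step gives an exact correction supported on $\Omega$, of norm at most $2CN^3\max_i\|h_i\|$. For small $\eta$ the corrected rule takes values in $[0,1]$, and it is the required $\psi_\zeta$. □

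**Remark 4.** For $N_1=N_2$, $2\le p\le n$, $u=0$ and $k>0$, an exactly optimal rule in $\mathcal D$ thus exists if and only if $k=1$. Theorem 8 leaves open the case $p=1$ and, for $N_1\ne N_2$, the single value $k=(m_1/m_2)^\nu$. Its proof uses large values of $\theta$, so it does not give a lower bound for the remainder in (4.5) on a fixed compact interval.

## A The conditional distribution function

**Lemma 9.** *Let $t$ range over a compact subset of $(0,1)$ and $y$ over a bounded set. Then*
$$F(t,y)=O_*(1),\qquad F_y(t,y)\ge c,\qquad E_0[\,|Y|\mid T_1=t]\le C .$$
*If $h=O_*(1)$ on $[0,1]$, then*
$$E_0[h(T_2)1\{Y<y\}\mid T_1=t]=h(t)F(t,y)+O_*(1/N),\qquad Qh(t)=h(t)+O_*(1/N).$$

*Proof.* In (2.4), write $\xi_1=x/\sqrt N$ and $\xi_2^2+\cdots+\xi_{2\nu}^2=(1-\xi_1^2)U$. The variable $U\in[0,1]$ is independent of $x$. The density $\varphi_N$ of $x$ is proportional to $(1-x^2/N)^{(N-4)/2}$ on $|x|<\sqrt N$. On bounded sets it is $O_*(1)$ and bounded below, and each moment of $x$ is bounded in $N$.

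With $s=N\sigma^2$, formula (2.4) gives
$$Y=Y(t,x,U)=s(U-t)+2\rho\sqrt{st(1-t)}\,x+\frac sN(1-t-U)x^2 .$$
On $|x|\le\sqrt N$, the derivative $\partial Y/\partial x=2\rho\sqrt{st(1-t)}+O(N^{-1/2})$ lies between positive constants. Moreover, $Y$ and each of its derivatives in $(t,x)$ are $O(1+|x|)$. In particular the conditional mean of $|Y|$ is bounded.

The equation $Y=y$ has a unique bounded root $x^*(t,y,U)$. By implicit differentiation, $x^*=O_*(1)$ in $(t,y)$ and $\partial x^*/\partial y\ge c$, uniformly in $U$. Therefore
$$E_0[h(T_2)1\{Y<y\}\mid T_1=t]=E\int_{-\sqrt N}^{x^*}h(t+Y/N)\,\varphi_N(x)\,dx .$$
Taking $h=1$ gives the assertions on $F$. In general,
$$h(t+Y/N)-h(t)=\frac YN\int_0^1h'(t+rY/N)\,dr .$$
This difference and each of its derivatives in $(t,x)$ are bounded by $N^{-1}$ times a polynomial in $|x|$. Differentiation under the integral gives the first expansion. Replacing the upper limit by $\sqrt N$ gives the second. □

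## B The likelihood ratio

**Lemma 10.** *Let $\ell(t,x)=N^{-1}\log f(t;Nx)$. On compact subsets of $(0,1)\times(0,\infty)$,*
$$\ell=O_*(1),\qquad\ell_t\le-c,\qquad\ell_{tx}\le-c,$$
*and $\ell_x(t,x)=O(1/N)$ at $t=(1-p/N)/(1+x)$.*

*Proof.* Put $a=N/2$, $b=p/2$ and $\Psi={}_1F_1(a;b;\cdot)$. Then
$$\ell(t,x)=-x/2+H(x(1-t)),\qquad H(z)=N^{-1}\log\Psi(Nz/2).$$

We first locate the zeros of $\Psi$ by the classical energy argument. Suppose $\Psi(z_0)=0$, and let $y(s)=e^{-z_0s/2}\Psi(z_0s)$. Kummer's equation $z\Psi''+(b-z)\Psi'-a\Psi=0$ becomes
$$(s^by')'=s^{b-1}\{z_0^2s/4+(a-b/2)z_0\}\,y .$$
Multiplying by $\bar y$ and integrating over $[0,1]$, we obtain
$$\frac{z_0^2}4\int_0^1s^b|y|^2ds+\Big(a-\frac b2\Big)z_0\int_0^1s^{b-1}|y|^2ds+\int_0^1s^b|y'|^2ds=0 .$$
A quadratic with positive coefficients has its roots in the open left half-plane. Hence $H$ is holomorphic for $\operatorname{Re}z>0$.

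The rising factorials satisfy $(a)_j/j!\le2^{a+j}$ and $(b)_j\ge(1/2)_j\ge j!/4^j$. Thus $|\Psi(z)|\le2^ae^{8|z|}$, and $\operatorname{Re}H(z)\le1+4|z|$. Also $H\ge0$ on the positive axis. The Borel–Carathéodory inequality now gives $H=O_*(1)$ on compact subsets of $(0,\infty)$, and so $\ell=O_*(1)$.

Since $a\ge b$, comparison of coefficients gives $\Psi'\ge\Psi$ on the positive axis. Thus $H'\ge1/2$ and $\ell_t\le-x/2$.

Let $\eta(z)=2zH'(z)\ge z$ and $r=p/N$. Kummer's equation gives
$$\eta(\eta+r)-z(\eta+1)=-4z^2H''(z)/N .$$
Hence $G(\eta(z))=z+O_*(1/N)$, where
$$G(\eta)=\frac{\eta(\eta+r)}{\eta+1},\qquad G'(\eta)=\frac{\eta^2+2\eta+r}{(\eta+1)^2}\in(0,1].$$
Differentiation shows that $\eta'\ge1/2$ for large $N$, so $\ell_{tx}=-\eta'/2\le-1/4$.

At $t=(1-r)/(1+x)$ we have $z=x(1-t)=G(x)$. Since $G'$ is bounded below away from $\eta=0$, it follows that $\eta(z)=x+O(1/N)$. Therefore $\ell_x=\{\eta(z)-x\}/(2x)=O(1/N)$. □
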